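# The Sharp Oversampling Threshold of the Oracle Receiver Under Bernoulli Random Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—With a Gaussian sensing matrix, the oracle receiver for a $K$-sparse signal has mean noise gain $K/(d-1)$ whenever there are $d\ge2$ spare measurements. This article determines how many spare measurements a Bernoulli matrix needs to do as well. The threshold is $d_*=\frac12\log_2(K/e)-1$. Above it, the gain is asymptotically the Gaussian one. Below it, the gain is $2^{(d_*-d)K+o(K)}$, even when rank-deficient matrices are excluded. The proof determines, up to a factor $e^{o(K)}$, the probability that the least singular value of a nearly square random sign matrix is positive but at most $\varepsilon$, down to superexponentially small $\varepsilon$. The main tool is an entropy argument showing that the kernel lattice of a sign matrix has nearly uniform coordinates.**

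***Index Terms*—Oracle receiver, Bernoulli random matrices, least singular value, phase transition, entropy inequalities**

## I. Introduction

The oracle receiver, which knows the support of a sparse signal and applies least squares on it, is a standard benchmark in compressed sensing. Its mean square error is known exactly for Gaussian sensing matrices [4]. Song, Chen, and Gu [16] gave high-probability bounds for Bernoulli matrices and left open the evaluation of the mean.

The obstacle is that an invertible $K\times K$ sign matrix can have least singular value $K^{-K/2+o(K)}$ [1]. The usual tail bounds contain an exponentially small additive term, so they cannot decide whether such matrices dominate the mean. We show that they do when the number of spare measurements is below an explicit logarithmic threshold, and that they are negligible above it.

### A. Notations

A random sign vector or matrix has independent uniform $\pm1$ entries. We write $|\cdot|$ for Euclidean norm or cardinality, and $H$ for entropy in nats. The letters $C,c$ denote positive constants, and $\tilde O$ hides powers of $\log K$. Throughout, $K$ is large and integer parts are omitted.

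### B. Problem setup

As in [16], let $\mathbf y=(\mathbf A+\mathbf E)\mathbf x+\mathbf n$, where $\mathbf x$ has support $\Omega$ of size $K$. The $M\times N$ matrix $\mathbf A/\sigma_A$ is a random sign matrix. The entries of $\mathbf E$ and $\mathbf n$ are centered Gaussian with variances $\sigma_E^2$ and $\sigma_n^2$. All these entries and $\mathbf x$ are independent.

Put $S=\mathbf A_\Omega/\sigma_A$ and condition on $S$ having full column rank. The receiver outputs $\widehat{\mathbf x}_\Omega=\mathbf A_\Omega^\dagger\mathbf y$. With $p_x=\mathbb E|\mathbf x|^2$, the vector $\mathbf E\mathbf x+\mathbf n$ has covariance $(\sigma_E^2p_x+\sigma_n^2)\mathbf I$. Hence

$$\mathrm{mse}_0=\frac{\mathbb E|\mathbf x-\widehat{\mathbf x}|^2}{p_x}=\Big(\frac1\eta+\frac1{\mathrm{MSNR}}\Big)G,\qquad G=\mathbb E\big[\operatorname{tr}(S^{\mathsf T}S)^{-1}\,\big|\,\operatorname{rank}S=K\big],$$

where $\eta=\sigma_A^2/\sigma_E^2$ and $\mathrm{MSNR}=\sigma_A^2p_x/\sigma_n^2$. It remains to determine the noise gain $G$.

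## II. Main Result

Define

$$d=M-K,\qquad Q=\frac{\sqrt{K!}}{2^K},\qquad d_*=\frac12\log_2\frac Ke-1,$$

so that $\log_2Q=d_*K+O(\log K)$.

**Proposition 1** (Oversampling threshold). *Let $K\to\infty$.*

*(a) If $d\ge d_*+K^{-1/2000}$, then $G=(1+o(1))\,K/(d-1)$.*

*(b) If $0\le d\le d_*$, then $\log_2G=(d_*-d)K+O(K^{0.999})$.*

**Remark 1.** Asymptotically, $d$ spare measurements support sparsities up to $e\,4^{d+1}$. For fixed $d\ge2$, the Bernoulli gain is $K^{K/2+o(K)}$, whereas the Gaussian gain is linear in $K$.

The threshold follows from a description of the lower tail at all scales.

**Proposition 2** (Least singular value). *Let $0\le d\le\log^2K$ and $p(\varepsilon)=\varepsilon\max(\varepsilon,2^{-K})^d$. For every $\varepsilon>0$,*

$$\mathbb P(0<s_{\min}(S)\le\varepsilon)\le e^{K^{0.96}}p(\varepsilon).\tag{1}$$

*For $e^{K^{0.999}}/Q\le\varepsilon\le1$,*

$$\mathbb P(0<s_{\min}(S)\le\varepsilon)\ge e^{-K^{0.999}}p(\varepsilon).\tag{2}$$

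**Remark 2.** The Gaussian exponent $d+1$ persists down to $\varepsilon=2^{-K}$. Below that scale, the cheapest way for a spare row to be uninformative is to repeat another row. The range in (2) is essentially complete, as (11) below shows.

**Corollary 1.** *For fixed $q>1$ and $0\le d\le\log^2K$,*

$$\mathbb E\big[s_{\min}(S)^{-q}\,\big|\,\operatorname{rank}S=K\big]=e^{O(K^{0.999})}\max\big(1,\;Q^{q-1}2^{-dK}\big).$$

## III. Theoretical Analysis

We project along most rows of $S$ and obtain a very fine lattice. Section III-B shows that the images of many unit vectors are nearly uniform in this lattice. Section III-C deduces that their signed sums rarely hit thin sets. Both tail bounds rest on these two facts.

### A. Preparation

We use the following published results.

* **(F1)** If $\xi$ is a random sign vector and $V$ is a fixed subspace of codimension $i$, then $\mathbb P(|\operatorname{dist}(\xi,V)-\sqrt i|\ge t)\le Ce^{-ct^2}$. A random $n\times n$ sign matrix has $|\det|\ge\sqrt{n!}\,e^{-C\sqrt{n\log n}}$ with probability $1-o(1)$ [18].
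* **(F2)** Let $V$ be spanned by $n-i$ random sign vectors in $\mathbb R^n$, where $1\le i\le cn$. With probability at least $1-e^{-cn}$, every $x\in V^\perp$ with $|x|\le e^{cn/i}$ has $\operatorname{dist}(x,\mathbb Z^n)\ge c\min(|x|,\sqrt n)$. For independent $\xi$, $\mathbb P(\operatorname{dist}(\xi,V)\le t\sqrt i)\le(Ct)^i+e^{-cn}$. Also $\mathbb P(s_{\min}(S)\le1/K)=o(1)$ [13].
* **(F3)** The unit normal of $n-1$ random sign vectors in $\mathbb R^n$ has sup norm $o(1)$ in probability [10].
* **(F4)** A uniform $n\times(n+1)$ zero-one matrix maps $\mathbb Z^{n+1}$ onto $\mathbb Z^n$ with probability tending to $\prod_{j\ge2}\zeta(j)^{-1}>0$ [11].

For a rational subspace $V\subset\mathbb R^b$, the lattices $V\cap\mathbb Z^b$ and $V^\perp\cap\mathbb Z^b$ have the same covolume, the *height* of $V$. The dual of the second lattice is the projection of $\mathbb Z^b$ onto $V^\perp$. For the span of independent integer rows, the height is the norm of the vector of maximal minors divided by their gcd.

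We use Minkowski's theorems and the transference bound $1\le\lambda_i(L)\lambda_{q+1-i}(L^*)\le q$ for the successive minima of a rank $q$ lattice [2]. Such a lattice has a basis whose product of lengths is at most $q^q$ times its covolume [9]. If a symmetric convex body $\mathcal C$ contains $q$ independent lattice points, then every translate of $\mathcal C$ contains at most

$$(q+1)^q\operatorname{vol}(\mathcal C)/\operatorname{covol}(L)\tag{3}$$

lattice points, because $q\mathcal C$ contains a fundamental domain.

The first lemma is the dissociation argument of inverse Littlewood–Offord theory [19].

**Lemma 1** (Dichotomy). *Let $\|\cdot\|$ be either absolute value or distance to $\mathbb Z$. Let $u\in\mathbb R^a$, $\tau\ge0$ and $s\ge1$. One of the following holds.*

1. *For a random sign vector $\xi$, $\mathbb P(\|u\cdot\xi-t\|\le\tau)\le2^{-s}$ for all $t$.*
2. *There are a set $J$ with $|J|<s$ and a matrix $W\in\{0,\pm1\}^{a\times J}$, equal to the identity on the rows $J$, such that each coordinate of $2(u-Wu_J)$ has $\|\cdot\|\le2\tau$.*

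*Proof.* Take a maximal $J$ whose signed sums are pairwise more than $2\tau$ apart. If $|J|\ge s$, condition on the signs outside $J$ to get the first alternative. Otherwise, for each $j\notin J$, two signed sums over $J\cup\{j\}$ are within $2\tau$. They differ at $j$, which gives row $j$ of $W$. ∎

**Lemma 2** (Minors). *Let $K^{0.6}\le g\le K/10$. With probability at least $1-e^{-cg^2}$, every $a\times a$ submatrix $B$, $a\ge K/2$, of a random $2K\times2K$ sign matrix has the following properties.*

1. *The half-differences $(b_j-b_1)/2$ of its columns have rank at least $a-2g$ modulo every prime.*
2. *$|\det B|\le\sqrt{a!}\,e^{\tilde O(\sqrt{gK})}$.*
3. *Some minor of order at least $a-2g$ has modulus at least $\sqrt{a!}\,e^{-\tilde O(\sqrt{gK})}$.*

*Proof.* Union bounds over $e^{O(K\log K)}$ choices are harmless.

If the first property fails, some $2g$ rows of the half-difference matrix lie in the span of the others. Given $b_1$ and the other rows, each does so with probability at most $2^{-g}$, by Odlyzko's argument [12]. Primes exceeding $a^a$ give the same rank as $\mathbb Q$.

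For the second, write the determinant as a product of successive distances. By (F1), all but $g$ of them are within $\sqrt g/2$ of the square root of the codimension.

For the third, expose the first $a-g$ rows. Discard a row if its distance from the span of those kept deviates by more than this amount. At most $g$ rows are discarded. Apply Cauchy–Binet to the rest. ∎

**Lemma 3** (Separation). *Let $B$ be an $a\times b$ sign matrix, $b\le2K$, with $g$ independent random columns. Let its other columns be fixed and of rank $a$. If $sg\ge K\log^2K$, then with probability at least $1-2^{-sg/4}$:*

1. *every integer vector outside the row space has distance at least $K^{-Cs}$ from it;*
2. *every $u$ with $u^{\mathsf T}B$ integral has order at most $K^{Cs}$ modulo $\mathbb Z^a$.*

*Proof.* Choose an $a\times a$ submatrix $B_1$ maximizing $|\det B_1|e^{-si}$, where $i$ is its number of random columns. Then $i\le g/2$, and the entries of $B_1^{-1}B$ have modulus at most $e^s$.

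Suppose an integer vector $x$ is within $\delta$ of the row space. Let $u^{\mathsf T}B$ agree with $x$ on the columns of $B_1$. On the other columns it is within $\tau=3Ke^s\delta$ of $x$. Given $B_1$, there are at most $a^{a/2}$ possibilities for $u$ modulo $\mathbb Z^a$. A union bound over these and over the position of $B_1$ excludes the first alternative of Lemma 1, taken modulo $\mathbb Z$.

Thus $2u=n+2Wu_J+O(\tau)$ coordinatewise, with $n$ integral. The integer vector $2x-B^{\mathsf T}n$ is within $K^{O(1)}\tau$ of the column space of $B^{\mathsf T}W$. An integer vector outside that space has distance at least $K^{-O(s)}$ from it. Taking $\delta=K^{-Cs}$ proves the first claim.

For the second, repeat the argument with $\delta=0$. Then $2B^{\mathsf T}Wu_J$ is integral, and Cramer's rule bounds the common denominator of $u_J$. ∎

### B. Near Uniformity

Put $r=K^{0.8}$. The *base* is a random $(K-r)\times K$ sign matrix. All events below are understood to include that its rows are independent.

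Let $L$ be its integer kernel, $h$ the covolume of $L$, and $\varphi:\mathbb Z^K\to\Lambda=L^*$ the orthogonal projection. Let $\Lambda_*$ be the set of points of $\Lambda$ of norm at most $\sqrt K$. By (3), $|\Lambda_*|\le K^{O(r)}h$.

Fix one representative of each isometry class of lattices. Objects *assigned to $\Lambda$* are defined on that representative. Lemmas 4 and 5 hold simultaneously for all isometries onto it.

**Lemma 4** (Near uniformity). *Fix $0<\beta\le1/20$, and put $k=K^{1-\beta}$ and $D=k\log^CK$ with $C$ large. Let $k\le m\le2k$. Let $x_1,\dots,x_m$ be the last $k$ unit vectors followed by $m-k$ independent random sign vectors. Assign to each $\Lambda$ a set $\mathcal B\subset\Lambda^m$ with $|\mathcal B|\le(he^{-D})^m$. Then*

$$\mathbb P\big((\varphi(x_1),\dots,\varphi(x_m))\in\mathcal B\big)\le\exp(-K^{2-13\beta}).$$

*Proof.* Suppose not, and condition on the event that the tuple lies in $\mathcal B$ under some isometry. Stack the base above the $m-k$ sign vectors. The resulting law is invariant under permutations of the first $K-r$ rows and of the first $K-k$ columns. Put $g=K^{1-2\beta}$, and border the matrix with $100g$ *fresh* rows and $100g$ fresh columns of independent signs.

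**Step 1: Windows.** A *window* $(a,a';b,b')$ is the submatrix $T$ formed by the first $a'$ rows, the first $b'$ columns, and the fresh rows and columns. Its first $a$ rows and $b$ columns are *inner*. The remaining rows $I$ and columns $J$ are *marked*.

Let $V$ be the span of the inner rows. The *record* of the window is the rational space

$$P=\{(u_I,-(u^{\mathsf T}T)_J):\ u^{\mathsf T}T\text{ vanishes on the inner columns}\}.$$

It consists of the relations modulo $V$ among the marked rows and marked unit vectors. Its annihilator is $\{((Tx)_I,x_J):x\in V^\perp\}$, which up to signs is the record of the transposed window. So $F=H(P)$ is invariant under transposition.

Our windows have $O(k)$ marked indices and satisfy $a,b=K-\tilde O(k)$, $b\le a'$ and $0\le b'-a=O(g)$. Describing the annihilator through a short basis of the integer points of $V^\perp$ gives $F=\tilde O(kK)$. Each window has the following properties with probability at least $1-K^{-100}$.

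* **(W1)** The inner rows are independent, and so are the inner columns.
* **(W2)** The height of $V$ is $Qe^{\pm\tilde O(k)}$.
* **(W3)** For each inner column $j$, there is an integer vector $u$ with $|u|\le e^{\tilde O(K/g)}$ such that $j$ is the only inner column where $u^{\mathsf T}T$ is nonzero. The transposed statement also holds.

To see this, note that Lemma 2 survives the conditioning. Start with its large minor in the inner rows. Bordering a minor by another inner row and a fresh column does not decrease its modulus, with probability at least $1/2$. Half of the fresh columns therefore give a large minor of order $a$. This and its transpose prove (W1).

That minor has $O(K\log K)$ prime factors. Modulo each of them, the half-difference matrix has corank at most $2g$, and each further fresh column lowers a positive corank with probability at least $1/2$. Hence the gcd of the maximal minors divides $2^a$. It is always divisible by $2^{a-1}$, so Lemma 2 gives (W2).

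For (W3), apply Lemma 3 to the transpose of the inner columns other than $j$, using the second half of the fresh rows. By transference, its kernel is spanned by vectors of the stated length. By (W1), one of them does not annihilate column $j$.

**Step 2: One move.** A *row move* increases $b$ and $a'$ by one. A *column move* is its transpose. Consider a row move with new row $y$. Let $T,P$ belong to the intermediate window, in which only $b$ has increased.

By (W1), the marked vectors span the quotient by $V$. So every rational vector $x$ has a class $[x]\in\mathbb Q^{I\cup J}/P$, depending linearly on $x$. Set $[x]=0$ if (W1) fails. Such exceptional events affect our entropy calculations by $o(1)$. Let $v_j$ be the class of the unit vector of inner column $j$, and put

$$E_+=H([y]\mid P),\qquad E_i=H(v_1\mid P,v_2,\dots,v_{i+1}).$$

The move changes $F$ by $E_+-E_0+o(1)$.

Let $\kappa$ be the amount by which $H(y\mid T)$ falls short of the entropy of a uniform sign vector. Put $s=K^{1-4\beta}$, $\ell=K^{2\beta}$ and $t=4\log_2K$. We claim that, for some

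$$\zeta=\tilde O\big(E_0-E_{2s}+k+\kappa+K^{1+3\beta}\sqrt{\kappa/s}\big),$$

we have

$$E_+-E_0\ge\frac{\max(\log Q-E_0,\,0)}{13t}-O(\zeta).\tag{4}$$

The weaker bound $E_+-E_0\ge-O(\zeta)$ will hold for column moves too.

By (W3), given $P$, the variable $v_1$ has at most $e^{E_{\max}}$ values outside the exceptional event, where $\log Q\le E_{\max}=\tilde O(K^{1+\beta})$. We may assume $E_+\le3E_{\max}$, since (4) is otherwise immediate.

Let $y_{>s}$ be $y$ with its first $s$ coordinates replaced by zero. Symmetry and subadditivity give $H(y_1\mid T,y_{>s})\ge\log2-\kappa/s$. By Pinsker's inequality, there is a fair sign $\sigma$, independent of $(T,y_{>s})$, with $\mathbb P(\sigma\ne y_1)\le\sqrt{\kappa/s}$. Put

$$X=[y_{>s}],\qquad Y=X+\sigma v_1,\qquad P'=(P,v_2,\dots,v_s).$$

Then

$$H(Y\mid[y],P')\le s+E_{\max}\sqrt{\kappa/s}+O(1).\tag{5}$$

Take $2\ell$ copies of $(y,\sigma)$, independent given $T$. The list $Z$ of their classes $[y]$ has $H(Z\mid P)\le2\ell E_+$. The $v_j$ remain exchangeable given $(P,Z)$. Applying the chain rule to $v_{s+1},\dots,v_{2s}$ gives $H(v_1\mid P',Z)\ge E_{2s}-2\ell E_+/s$. With (5), and $\zeta$ chosen large enough,

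$$H(v_1\mid P',Y_1,\dots,Y_{2\ell})\ge E_0-\zeta/3.\tag{6}$$

The entropies $H(Y_{i+1}\mid P',Y_1,\dots,Y_i)$ decrease from $O(E_{\max})$. Choose $i\le\ell$ such that they drop by at most $\tilde O(E_{\max}/\ell)\le\zeta/3$ over the next $t+3$ steps. From now on condition on $(P',Y_1,\dots,Y_i)$, renumber the next $t+3$ copies, and put $\alpha=H(Y_1)$. By (5), $\alpha\le E_++\zeta$.

We use submodularity in the following form: if $U$ and $U'$ each determine $U''$, then $H(U)+H(U')\ge H(U,U')+H(U'')$. The pairs

$$(X_1+v_1,\,X_2-v_1)\quad\text{and}\quad(X_1-v_1,\,X_2+v_1)$$

have total entropy at most $4\alpha$. Each determines $X_1+X_2$, and together they determine $(X_1,X_2,v_1)$. By (6), this triple has entropy at least $2\alpha+E_0-\zeta$. The difference is treated in the same way, so

$$H(X_1\pm X_2)\le2\alpha-E_0+\zeta.$$

Now condition also on $v_1$. Then $X_j$ and $Y_j$ determine each other up to one bit. By (6) and the choice of $i$, the entropy of $X_j$ given the other copies is at least $\alpha-\zeta$. Comparing with the last display shows that $\Gamma:=\alpha-E_0+3\zeta\ge\zeta$. This proves the weaker bound, and we have

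$$H(X_j)\le\alpha+\Gamma,\qquad H(X_1\pm X_2)\le\alpha+\Gamma,\qquad H(X_j\mid\text{other copies})\ge\alpha-\Gamma.$$

Let $X,X'$ be distinct copies, let $U,U'$ be functions of the other copies, and let $q\ne0$. Then

$$H(U+U')\le H(U+qX)+H(U'-qX)-\alpha+\Gamma,\tag{7}$$

$$H(U+X\pm X')\le H(U+X)+4\Gamma.\tag{8}$$

For (7), apply submodularity to $(U+qX,U'-qX)$ and $(U,U')$. For (8), apply it to $(U+X,X')$ and $(U,X\pm X')$.

Writing $X-2X'=(X-X')+(-X')$, these inequalities give $H(X-2X')\le\alpha+7\Gamma$. Then (7) with $q=2$ gives $H(2U+X)\le H(U+X)+8\Gamma$. Alternating this with (8),

$$H\Big(\sum_{j=1}^t2^{j-1}X_j\Big)\le\alpha+12t\Gamma\le E_0+13t\Gamma.\tag{9}$$

The sum in (9) is $[x]$, where $x=\sum_j2^{j-1}y^{(j)}_{>s}$. The vector $x$ determines its summands. If $T$ has $b^+$ columns, it follows that $H(x\mid T)\ge t((b^+-s)\log2-\kappa)$.

Given $T$ and $[x]$, the possible values of $x/2$ lie in a translate of $V\cap\mathbb Z^{b^+}$, inside a cube of side $2^t$. This lattice has covering radius at most $K^2$. Some coordinate projection of $V$ has Jacobian at least $\binom{b^+}a^{-1/2}$. So the number of possibilities is at most

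$$(2^t+2K^2)^a\binom{b^+}a^{1/2}\big/\operatorname{height}(V).$$

By (W2), $H([x]\mid T)\ge\log Q-\tilde O(k+\kappa)$. Together with (9), this proves (4).

**Step 3: Sliding the window.** Let $\Delta=k\log^3K$. Choose $i_0,j_0$ independently, each the sum of two independent uniform integers in $[g,2g]$. Start from

$$a'=K-r-\Delta,\quad b'=K-\Delta,\quad a=a'-i_0,\quad b=b'-m-j_0.$$

Perform $\Delta$ rounds of one row move and one column move, followed by $m-k$ row moves. Let $\bar F$ be the average of $F$ over $i_0,j_0$.

The quantity $E_0-E_{2s}$ is a second difference of $F$ with steps $1$ and $2s$. Summation by parts against the triangular law of the relevant offset bounds its average by $\tilde O(skK/g^2)=\tilde O(k)$. By the chain rule, the deficits $\kappa$ of all moves sum to at most $K^{2-13\beta}$. Cauchy–Schwarz therefore bounds the sum of all averaged errors $\zeta$ by $\tilde O(k^2)$.

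During the first $\Delta-k$ rounds, all non-fresh columns of the window are exchangeable. Another $m$ marked columns can be made inner while keeping $b\le a'$. Each contributes at least $E_0$ to $F$, so $F\ge mE_0-o(1)$. By (4), each of these rounds contracts $m\log Q-\bar F$ by a factor $1-1/(13tm)$, up to its errors. Later moves decrease $\bar F$ by at most their errors. At the end,

$$\bar F\ge m\log Q-\tilde O(k^2).\tag{10}$$

**Step 4: Counting.** In the final window, let $h^+$ be the height of $V$, and let $\Lambda^+$ be the projection of the integer lattice onto $V^\perp$. It has rank $O(g)$ and projects orthogonally onto $\Lambda$.

The kernel of this projection has covolume $h/h^+$ and is spanned by images of rows and unit vectors. By (3), each fiber has at most $K^{O(g)}h^+/h$ points of norm at most $\sqrt{2K}$.

There are $e^{\tilde O(gK)}$ possibilities for the two isometry classes and the projection. Indeed, the classes are determined by integer Gram matrices of short bases of the dual lattices. The projection is determined by the images of $O(g)$ short vectors.

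The record is determined by the images in $\Lambda^+$ of the marked vectors. Of these, $m$ project to a tuple in $\mathcal B$, and there are $O(g)$ others. By (W2),

$$F\le m(\log Q-D)+\tilde O(k^2).$$

This contradicts (10) when the exponent in the definition of $D$ is large enough. ∎

### C. Sampling Thin Sets

Let $\rho\le r$. For $w\in\Lambda$ and $\mu\in\mathbb Z^\rho$, write $w\otimes\mu=(\mu(1)w,\dots,\mu(\rho)w)$.

**Definition 1** (Thin set). A set $\mathcal E\subset\Lambda_*^\rho$ is *$(m,j,\sigma)$-thin* if, for each $z\in\mathcal E$, some tuples $\mu\in(\mathbb Z^\rho)^m$ can be declared *transversal at $z$* so that the following hold.

* **(T1)** For each $z\in\mathcal E$ and each $m$-tuple $y'$ of sign vectors, $y'-y$ is transversal at $z$ for all but a fraction $e^{-j}$ of the $m$-tuples $y$ of sign vectors.
* **(T2)** For each $z^0\in\Lambda^\rho$ and each $\mu$, there are at most $\sigma h^m$ tuples $w\in\Lambda_*^m$ such that $z=z^0+\sum_aw_a\otimes\mu_a$ lies in $\mathcal E$ and $\mu$ is transversal at $z$.

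**Lemma 5** (Sampling). *Let $\beta,k,D,x_i$ be as in Lemma 4. Assign to each $\Lambda$ at most $e^{kD}$ thin sets, with parameters $m\le\log^3K$, $j\ge1$ and $\sigma=e^{-\lambda}\le1$. Outside an event of probability $\exp(-K^{2-13\beta})$, the base has the following property. For each of these sets and every $z^0\in\Lambda_*^\rho$, independent random sign vectors $y_i\in\mathbb R^\rho$ satisfy*

$$\mathbb P_y\Big(z^0+\sum_{i\le k}\varphi(x_i)\otimes y_i\in\mathcal E\Big)\le\alpha:=\sigma\exp\Big(CmD+\frac{C\lambda}j\Big(\frac{m\lambda}k+1\Big)\Big).$$

*Proof.* Assume $\alpha<1$. Fix $\Lambda,\mathcal E,z^0$, and let $\mathcal B$ be the set of $w\in\Lambda_*^k$ that violate the bound when substituted for the $\varphi(x_i)$. By Lemma 4, it suffices to prove $|\mathcal B|\le(he^{-3D})^k$.

Choose $w$ uniformly in $\mathcal B$. Then choose $y$ uniformly subject to $z:=z^0+\sum w_i\otimes y_i\in\mathcal E$. Given $w$, the entropy deficit of $y$ is at most $\log(1/\alpha)\le\lambda$.

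Split the indices into consecutive blocks of length $m$, and consider a block $J$ ending at $i$. Let $y'$ be an independent copy of $y$ given $(w,y_{>i})$. Then

$$z':=z+\sum_{l\le i}w_l\otimes(y'_l-y_l)\in\mathcal E.$$

Let $\kappa_J$ be the entropy deficit of $y_J$ given $(w,y_{>i})$. These deficits sum to at most $\lambda$. By (T1) and data processing for relative entropy, $(y'-y)_J$ fails to be transversal at $z'$ with probability $p_J\le(\kappa_J+1)/j$.

Given $y,z$ and the earlier blocks of $w$, revealing $y'$ lowers the entropy of $w_J$ by at most $\log(1/\alpha)$. Once $y'$ is revealed, (T2) applies to $w_J$. Thus

$$H(w_J\mid w_{<J},y,z)\le m\log(K^{O(r)}h)-(1-p_J)\lambda+\log(1/\alpha)+1.$$

Sum over the blocks and use $H(y,z)\le kD$. For large $C$, this gives $H(w)\le k(\log h-3D)$. ∎

### D. Upper Bound

**Lemma 6** (Fibers). *Outside an event of probability $\exp(-K^{1.05})$, all nonzero points of $\Lambda$ have norm at least $e^{-K^{0.31}}$, and each fiber of $\varphi$ contains at most $e^{K^{0.92}}$ sign vectors.*

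*Proof.* Apply Lemma 3 with $s=K^{0.3}$ to the base $B$, and to $B$ with any one row removed, taking a union bound over column bases. This proves the first claim. It also shows that each row has distance at least $e^{-K^{0.31}}$ from the span of the others.

Let $\mathcal T$ be the group of $u$ modulo $\mathbb Z^{K-r}$ for which $u^{\mathsf T}B$ is integral. Its exponent is at most $K^{Cs}$. Elements of $2\mathcal T$ pair integrally with the half-differences of the columns. By Lemma 2 with $g=K^{0.6}$, the group $2\mathcal T$ has at most $2g$ generators, so $|2\mathcal T|\le e^{K^{0.91}}$.

Two sign vectors in one fiber differ by $2u^{\mathsf T}B$ for some such $u$. So the fiber size is at most $|2\mathcal T|$ times the number of integer vectors $n$ with $|n^{\mathsf T}B|\le2\sqrt K$.

Repeatedly delete a row whose distance from the span of the remaining rows is below $\sqrt r/2$. By (F1), exposing deleted rows in reverse order, $g$ deletions have probability at most $K^ge^{-crg}$. The coefficients of $n$ on the deleted rows have $e^{O(K^{0.91})}$ possibilities.

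The remaining matrix $B_1$ has $\operatorname{tr}(B_1B_1^{\mathsf T})^{-1}\le4K/r$. Hence its singular values exceed $1/K$, and only $O(K^{0.6})$ of them are below $K^{0.2}$. The other coefficients therefore lie in $e^{\tilde O(K^{0.6})}$ balls of radius $O(K^{0.3})$. Each ball contains $e^{\tilde O(K^{0.6})}$ integer points. ∎

For $z\in\Lambda_*^{r-1}$ and $u\in\mathbb R^{r-1}$, write $zu=\sum_ju_jz_j$. Call a subspace *simple* if it is spanned by at most $K^{0.1}$ vectors $zu$ with $u\in\{0,\pm1\}^{r-1}$. Call $b=(b_1,\dots,b_m)\in\Lambda_*^m$ *free over $z$* if it is linearly independent modulo every simple subspace.

Let $\mathcal E(b,\varepsilon)$ be the set of independent tuples $z\in\Lambda_*^{r-1}$ such that $b$ is free over $z$, every $b_i$ is within $\varepsilon$ of $\operatorname{span}z$, and $b_1\notin\operatorname{span}z$.

**Lemma 7** (Near hyperplanes). *Take $\beta=1/20$. Outside an event of probability $2\exp(-K^{1.05})$, the probability in Lemma 5 for $\mathcal E(b,\varepsilon)$ is at most $\varepsilon^me^{\tilde O(K^{0.95})}$, simultaneously for all $z^0$, $b$, $m\le1+\log^2K$ and $\varepsilon\ge K^{-K}$.*

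*Proof.* Put $\tau=e^{-K^{0.43}}$. It suffices to treat dyadic $\varepsilon\le\tau$ and lattices satisfying the first claim of Lemma 6. By Minkowski's theorem, any $2K^{0.1}$ or fewer independent lattice vectors of norm at most $K^2$ then have least singular value at least $e^{-K^{0.42}}$.

Fix $z\in\mathcal E(b,\varepsilon)$. Let $U\subset\mathbb R^{r-1}\times\mathbb R^m$ be the $m$-dimensional space of pairs $(u,u')$ with $zu+bu'\perp\operatorname{span}z$. Its unit vectors satisfy $|zu+bu'|\le\varepsilon\sqrt m$.

For each of these unit vectors, $u$ obeys the first alternative of Lemma 1 with $s=K^{0.1}$. Otherwise $|zWu_J+bu'|\le K^{O(1)}\tau$ while $|(u_J,u')|\ge1/K$. This is impossible, since the columns of $(zW,b)$ are independent.

Declare $\mu$ transversal if the projections of the vectors $(\mu_a,0)$ onto $U$ have all Gram–Schmidt lengths at least $\tau$. Exposing them one at a time proves (T1) with $j=cK^{0.1}$.

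For (T2), fix $z^0$ and $\mu$. The space

$$V'=\operatorname{span}b+\{zu:u\perp\mu_1,\dots,\mu_m\}$$

does not depend on $w$. It lies in a fixed hyperplane, with unit normal $\nu$.

By transversality, for each $a$ there is $(u,u')\in U$ of norm at most $(K/\tau)^m$ with $u\cdot\mu_l=\mathbf 1_{l=a}$. Then $zu=z^0u+w_a$ is within $\varepsilon'=\varepsilon m(K/\tau)^m$ of $V'$. Modulo $V'$, the vector $z^0u$ depends only on $z^0,\mu,a$. Thus $\nu\cdot w_a$ lies in a fixed interval of length $2\varepsilon'$.

These same vectors $u$ show that $|\nu\cdot z_l|\le2m\varepsilon'$ for all $l$, since we need only declare transversal those $\mu$ with entries in $\{0,\pm2\}$. The $z_l$ and $b_1$ are independent. So (3) bounds the number of choices for each $w_a$ by $K^{O(r)}\varepsilon'h$. Apply Lemma 5 with $\sigma=\min(1,(K^{O(r)}\varepsilon')^m)$. ∎

*Proof of (1).* A positive $s_{\min}(S)$ is at least $K^{-K}$ by Cramer's rule, so assume $\varepsilon\ge K^{-K}$.

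Choose a $K\times K$ submatrix with maximal $|\det|$. Every row of $S$ is a combination of its rows with coefficients in $[-1,1]$. If $0<s_{\min}(S)\le\varepsilon$, then all rows of $S$ are within $\sqrt K\varepsilon$ of a hyperplane spanned by $K-1$ rows of this submatrix.

At the cost of a factor $M^{d+1}$, take these $K-1$ rows to be the base followed by $r-1$ rows with image $z$. Let $b_1,\dots,b_{d+1}$ be the images of the other rows, with $b_1\notin\operatorname{span}z$.

Choose a maximal free subfamily $b_J$ containing $b_1$. Each other $b_i$ lies in the sum of $\operatorname{span}b_J$ and one of at most $3^{rK^{0.1}}$ simple subspaces. By Lemma 6, this leaves at most $e^{K^{0.93}}$ choices for its row.

By Lemma 7, a fixed $J$ therefore contributes at most

$$e^{\tilde O(K^{0.95})}\,\varepsilon^{|J|}\,2^{-(d+1-|J|)K}.$$

Sum over $J$. The exceptional probability is smaller than $p(K^{-K})$. ∎

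### E. Lower Bound

Put $\delta=\exp(-K^{0.998})$ and $\delta_1=\delta^{1/100}$. We first prove a deterministic equidistribution lemma by the dispersion method. In its statement and proof, $\lesssim$ hides factors $K^{O(1)}$, and the lattice notation is local.

**Lemma 8** (Inner products). *Let $L\subset\mathbb R^3$ have covolume $h\le e^{K^2}$, first minimum at least $1/\delta$, and dual $\Lambda$. Let $\psi$ be a fixed smooth function of integral zero, supported on $1\le|t|\le4$. Let $g:\Lambda\to[-1,1]$ be supported on $|w|\le\sqrt K$, and let $1/\delta\le Y\le\delta h$. Then*

$$T(v)=\sum_wg(w)\psi(v\cdot w/Y)$$

*satisfies $|T(v)|\le2\delta_1Y$ for all but $\lesssim\delta_1h^2$ vectors $v\in L$ with $|v|\le Kh$.*

*Proof.* Put $R=h/\delta_1$. By Minkowski's second theorem, the numbers of nonzero points of norm at most $t$ in $L$ and $\Lambda$ are respectively

$$\lesssim t\delta+t^2\delta^2+t^3/h\qquad\text{and}\qquad\lesssim h(t\delta^2+t^2\delta+t^3).$$

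For primitive $x\in\Lambda$ with $|x|\le\sqrt K$, each level set of $v\cdot x$ has $\lesssim t^2/(h|x|)$ points of norm at most $t$, provided $t\ge h$. Since $\psi$ vanishes near zero,

$$\sum_{|v|\le2R}|\psi(v\cdot w/Y)|\lesssim\frac{YR^2}{h|w|}.$$

The multiples $w$ of vectors shorter than $\delta^{1/2}$ have $\sum1/|w|\lesssim\delta h$. By Markov's inequality, their contribution to $T(v)$ is at most $\delta_1Y$, apart from an acceptable set of $v$. Remove them from $g$.

Let $x_1$ be a shortest nonzero vector of $\Lambda$, with direction $\hat x_1$. Discard the $\lesssim\delta_1h^2$ vectors $v$ with $|v|\le Kh$ and $|v\cdot\hat x_1|<\delta_1h$. Let $\omega(v)$ be $(v\cdot\hat x_1/R)^2$ times a smooth nonnegative cutoff at scale $R$, equal to one for $|v|\le R$ and zero for $|v|\ge2R$. On the remaining vectors, $\omega\ge\delta_1^4$. It suffices to prove

$$\sum_v\omega(v)T(v)^2\lesssim\delta^{1/4}R^2Y^2.$$

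Expand the square. Parallel pairs $w,w'$ contribute $\lesssim\delta^{-1/2}YR^2$, which is acceptable.

An independent pair lies in a plane lattice $\Pi=y^\perp\cap\Lambda$, where $y\in L$ is primitive. Its covolume is $q=|y|/h\le K$. Projection maps $L$ onto $\Pi^*$, with fibers parallel to $y$. The lattice $\Pi^*$ has covolume $1/q$, first minimum $\gtrsim1$, and covering radius $\lesssim1/q$.

*Planes with $q\ge\delta^{1/4}$.* By Poisson summation, the sum of $\omega$ on the fiber over $a\in\Pi^*$ is $(R/|y|)(\bar\omega(a/R)+O(K^{O(1)}\delta))$, where $\bar\omega$ is a bounded Lipschitz function.

The function $\psi(a\cdot w/Y)\psi(a\cdot w'/Y)$ has integral zero and Lipschitz constant $\lesssim1/Y$. Its support lies in a disc of radius $\lesssim Y/q$, containing $\lesssim Y^2/q$ lattice points. Freeze $\bar\omega$ at zero and compare the sum over $a$ with the integral. The error per point is $\lesssim\delta/q$.

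So each pair contributes $\lesssim\delta q^{-3}RY^2/h$. There are $\lesssim h^2$ pairs, and the total is acceptable.

*Planes with $q<\delta^{1/4}$.* Apply (3) to the strip $|a\cdot w|\le4Y$, $|w|\le\sqrt K$. The independent pairs in one plane contribute

$$\lesssim\frac R{|y|q^2}\sum_{0<|a|\le2R}\min(1,Y/|a|)^2\lesssim\frac R{|y|q^2}(qY^2+Y).$$

The first terms sum to $RhY^2\sum|y|^{-2}\lesssim\delta^{1/4}RhY^2$.

If $x_1\in\Pi$, the weight vanishes unless $|a|\ge1/|x_1|\gtrsim\lambda_2(\Pi^*)$, so the second term can be omitted. Otherwise $|y|\ge1/|x_1|\gtrsim\lambda_3(L)$. Over these $y$ we have $\sum|y|^{-3}\lesssim1/h$, so the second terms sum to $\lesssim RhY$. ∎

*Proof of (2).* Consider a square matrix consisting of the base, $r-1$ middle rows with image $z$, and a last row $y$. We compare the probability of a tiny nonzero distance from $y$ to the span of the other rows with the same probability at a coarser scale.

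When $z$ is independent, let $v\in L$ be the primitive normal of the first $K-1$ rows, defined up to sign. Put $\rho=K^{0.001}$. Let $\chi(z)$ be the indicator that:

* $z$ is independent and $h\le Q$;
* $Qe^{-K^{0.6}}\le|v|\le KQ$;
* the integer kernel of the first $K-1-\rho$ rows has first minimum at least $1/\delta$.

This depends only on $\Lambda$ and $z$. Fix a smooth even probability density $\psi_0$ supported on $1\le|t|\le2$, and put

$$f_Y(z,w)=\chi(z)\,\frac QY\,\psi_0(v\cdot w/Y).$$

Let $1/\delta\le Y\le\delta^2Q$. Choose $Y_0=2^iY\in(\delta^2Q/2,\delta^2Q]$, and put $f=f_Y-f_{Y_0}$.

**Step 1: The coarse scale.** Normalize the first row and column of the first $K-1$ rows, and eliminate. This produces twice a uniform $(K-2)\times(K-1)$ zero-one matrix, up to sign. By (F4), the gcd of the maximal minors is $2^{K-2}$ with probability at least $c$. Then (F1) gives the lower bound on $|v|$.

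The upper bounds on $h$ and $|v|$ follow from Markov's inequality, since a sign minor of order $a$ has second moment $a!$. The condition on the kernel follows from (F2). Thus, with probability at least $c$, we have $\chi=1$ and the conclusions of (F2) and (F3) for $\hat v=v/|v|$.

For such a matrix, put $\varepsilon_0=Y_0/|v|\in[\delta^3,\delta]$. Fourier inversion gives

$$\mathbb E_yf_{Y_0}(z,\varphi(y))=\frac Q{2\pi|v|}\int\widehat\psi_0(\varepsilon_0\theta)\prod_j\cos(\theta\hat v_j)\,d\theta.$$

By (F2), the product has modulus at most $e^{-c\theta^2}+e^{-cK}$ for $|\theta|\le e^{cK}$. Larger $\theta$ are negligible by the decay of $\widehat\psi_0$. By (F3), the product tends to $e^{-\theta^2/2}$ for fixed $\theta$. Hence the integral tends to $\sqrt{2\pi}$, and $\mathbb Ef_{Y_0}\ge c/K$.

**Step 2: A bounded average.** Let the *first block* consist of the middle rows in the last $K^{0.95}$ columns. Let $\xi(w)$ be the average of $f(z,w)$ over this block.

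Apply Lemma 7 with $m=1$, where freeness is automatic. Outside its exceptional event,

$$|\xi(w)|\le\Theta:=e^{K^{0.96}}$$

for every $w\in\Lambda_*$ and every choice of the other middle entries. Given $\Lambda$, there are at most $e^{\tilde O(K^{1.95})}$ possible functions $\xi$, because each is determined by $K^{0.95}+r$ points of $\Lambda_*$.

**Step 3: Small correlations.** Write $\langle g,g'\rangle=h^{-1}\sum_{w\in\Lambda_*}g(w)g'(w)$. Fix one of the functions $g=\xi/\Theta$ with $|g|\le1$, and fix all but the last $\rho$ entries of $z$. Let $\mathcal E\subset\Lambda_*^\rho$ consist of the completions for which

$$|\langle f(z,\cdot),g\rangle|\ge\delta_1^{1/2}.$$

We claim that $\mathcal E$ is $(2,\rho/2,\delta_1^{1/2})$-thin. Declare $(\mu_1,\mu_2)$ transversal when the two vectors are independent and have entries in $\{0,\pm2\}$. Then (T1) is immediate.

For (T2), extend $\mu_1,\mu_2$ by zeros. The space $V'=\{zu:u\perp\mu_1,\mu_2\}$ does not depend on $w_1,w_2$. If there is any solution, then $L_3=L\cap V'^\perp$ has rank three and first minimum at least $1/\delta$. Its covolume $h_3$ satisfies

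$$|v|/K\le h_3\le K^{O(r)}h.$$

The first inequality holds because two entries of $z$ project to independent points of $L_3^*\cap v^\perp$. The second holds because $V'$ is spanned by lattice vectors of norm $O(\sqrt K)$.

By (3), the fibers of $\Lambda_*\to L_3^*$ have at most $K^{O(r)}h/h_3$ points. Sum $g$ over these fibers and normalize by this bound. Write $f$ as a telescoping sum over $O(K\log K)$ dyadic scales, and apply Lemma 8 with $\psi(t)=\psi_0(t)-\frac12\psi_0(t/2)$.

It follows that at most $K^{O(1)}\delta_1h_3^2$ normals $v$ occur. Each normal fixes $v\cdot w_1$ and $v\cdot w_2$. By (3), it therefore arises from at most $(K^{O(r)}h/|v|)^2$ pairs. Since $h_3/|v|\le K^{O(r)}$, this proves (T2).

Let the *second block* consist of the last $\rho$ middle rows in the last $k=K^{0.9975}$ columns. Apply Lemma 5 with $\beta=1/400$ to all these sets. Here $\lambda$ is of order $K^{0.998}$, so $D=o(\lambda)$ and $\lambda/k=o(\rho)$. Thus resampling the second block hits each set with probability at most $\delta_1^{1/3}$. Also, (3) gives $|\langle f(z,\cdot),g\rangle|\le\Theta$ for every $z$.

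**Step 4: Comparing the scales.** Let $\bar\xi$ be the average of $f$ over both blocks. It is also an average of functions $\xi$. Expanding one factor in each way, Step 3 gives

$$\langle\bar\xi,\bar\xi\rangle\le\Theta(\delta_1^{1/2}+\Theta\delta_1^{1/3})\le\delta_1^{1/4}.$$

So $\mathcal W=\{w\in\Lambda_*:|\bar\xi(w)|>K^{-2}\}$ has at most $\delta_1^{1/5}h$ points, unless the base is exceptional.

Let $p_0$ be the probability that this size bound holds and $\varphi(y)\in\mathcal W$. By Jensen's inequality, the same event holds for $k$ independent copies of $y$ with probability at least $p_0^k$.

Given $\Lambda$, the set $\mathcal W$ is determined by the images of the last $k$ unit vectors and $r-1$ further points of $\Lambda_*$. The resulting set of $2k$-tuples therefore has at most

$$e^{\tilde O(rK)}(K^{O(r)}h)^k(\delta_1^{1/5}h)^k\le(he^{-D})^{2k}$$

elements. Lemma 4 with $m=2k$ gives $p_0\le e^{-K^{0.97}}$.

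Exceptional bases are negligible, since $|f|\le CQ$. Hence $|\mathbb Ef|\le2K^{-2}$, and Step 1 gives $\mathbb Ef_Y\ge c/K$.

Let $\mathcal A_\varepsilon$ be the event that the first $K-1$ rows are independent and $y$ has distance in $(0,\varepsilon]$ from their span. Taking $Y=\varepsilon Qe^{-K^{0.6}}/2$, and using monotonicity for $\varepsilon>\delta^2$, we obtain

$$\mathbb P(\mathcal A_\varepsilon)\ge\delta^3\varepsilon\qquad(\delta^{-2}/Q\le\varepsilon\le1).$$

**Step 5: The spare rows.** All $d$ spare rows equal the first row with probability $2^{-dK}$. This gives the lower bound $\delta^3\varepsilon2^{-dK}$.

Alternatively, require $\mathcal A_{\varepsilon/K}$ for each of the last $d+1$ rows. By Jensen's inequality, this has probability at least $(\delta^3\varepsilon/K)^{d+1}$. The larger of the two bounds proves (2). ∎

### F. Proof of Proposition 1

A nonzero $K\times K$ sign determinant has modulus at least $2^{K-1}$. For $d\le\log^2K$, Cramer's rule and Lemma 2 with $g=K^{0.6}$ give

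$$\mathbb P\big(0<s_{\min}(S)<e^{-K^{0.81}}/Q\big)\le e^{-K^{1.1}}.\tag{11}$$

Since a positive $s_{\min}$ is at least $K^{-K}$, this event is negligible for every fixed negative moment.

Sum (1) over dyadic scales. The logarithm of $\varepsilon^{-q}p(\varepsilon)$ is convex in $\log\varepsilon$, so its maximum is at an endpoint. This proves the upper bound in Corollary 1. The lower bound follows from (2) at its smallest scale and from $s_{\min}\le\sqrt M$. As

$$s_{\min}^{-2}\le\operatorname{tr}(S^{\mathsf T}S)^{-1}\le Ks_{\min}^{-2},$$

part (b) follows.

For (a), put $\varepsilon_1=e^{-K^{0.97}}$. We first show that $0<s_{\min}\le\varepsilon_1$ contributes $o(K/d)$ to $G$.

* If $d\le\log^2K$, the same dyadic sum bounds the contribution by $e^{O(K^{0.96})}(\varepsilon_1^{d-1}+Q2^{-dK})\le e^{-K^{0.96}}$.
* If $\log^2K<d\le K^{0.1}$, pass to a full-rank submatrix with $\log^2K$ spare rows. The union bound costs at most $M^d$.
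* If $d>K^{0.1}$, take the maximal submatrix $B$ and the hyperplane from the proof of (1). Its unit normal obeys the first alternative of Lemma 1 with $s=K^{0.96}$ and $\tau=\sqrt K\varepsilon_1$. Indeed, the integer matrix $BW$ in the second alternative has least singular value at least $K^{-O(s)}$. So the event has probability at most $K\binom MK2^{-dK^{0.96}}$, which suffices.

Finally, $\operatorname{tr}(S^{\mathsf T}S)^{-1}=\sum_j\Delta_j^{-2}$, where $\Delta_j$ is the distance of column $j$ from the span of the others. Since $d\to\infty$, (F1) and (F2) give

$$(d+1)\Delta_1^{-2}\,\mathbf 1_{\{s_{\min}>\varepsilon_1\}}\to1$$

in probability. These variables have bounded second moments. For $d\le cM$ this follows from (F2), and for larger $d$ from (F1). In both cases the additive term $e^{-cM}$ is harmless, because $\Delta_1>\varepsilon_1$. Thus $G\sim K/(d+1)\sim K/(d-1)$. ∎

## IV. Related Work

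The Gaussian formula is due to Coluccia, Roumy, and Magli [4], and was extended to perturbed matrices in [16].

Rudelson and Vershynin [13] proved a tail bound of Gaussian order for rectangular subgaussian matrices, with an additive term $e^{-cM}$. For square sign matrices, Tikhomirov [20] found the exponential rate of singularity, and Hu, Song, and Wu [7] obtained its asymptotics. The Spielman–Teng tail bound was established asymptotically in [15], and in the recent preprints [6] and [5], the latter with the optimal exponential rate.

Those estimates include the singular matrices, so they cannot fall below an exponentially small term. Proposition 2 separates singularity from near singularity and gives matching exponents beneath that term. At ordinary scales it is less precise than these results. The constructions of Alon and Vu [1] show that extreme ill-conditioning exists, but do not show that it is frequent enough to affect the mean.

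Inequalities (7) and (8) are approximate forms of the entropic Ruzsa triangle inequality [14], [17] and the Kaimanovich–Vershik inequality [8]. The use of binary expansions to control dilates is in the spirit of Bukh [3]. Tracking only the primes that divide one minor is a device used in [11].

## V. Conclusion

We located the number of spare measurements at which the Bernoulli oracle receiver begins to match the Gaussian one in mean square error, and found the growth rate of its error below that point. The results are asymptotic and conditional on full rank, and the error exponents have not been optimized. The behavior inside the shrinking window around $d_*$ remains open. So does the replacement of the factors $e^{o(K)}$ in Proposition 2 by polynomial ones.

## References

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

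[2] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.

[3] B. Bukh. Sums of dilates. *Combinatorics, Probability and Computing*, 17:627–639, 2008.

[4] G. Coluccia, A. Roumy, and E. Magli. Exact performance analysis of the oracle receiver for compressed sensing reconstruction. In *Proceedings of ICASSP*, pages 1005–1009, 2014.

[5] S. Gong. The Spielman–Teng bound with the optimal exponential rate. *arXiv:2612.05941*, 2026.

[6] H. He and G. Cheng. The smallest singular value of a random sign matrix: the Spielman–Teng conjecture. *arXiv:2611.32090*, 2026.

[7] X. Hu, Z. Song, and X. Wu. Sharp singularity asymptotics for discrete random matrices. *arXiv:2609.39463*, 2026.

[8] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11:457–490, 1983.

[9] J. C. Lagarias, H. W. Lenstra, and C. P. Schnorr. Korkin–Zolotarev bases and successive minima of a lattice and its reciprocal lattice. *Combinatorica*, 10:333–348, 1990.

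[10] H. H. Nguyen and V. H. Vu. Normal vector of a random hyperplane. *International Mathematics Research Notices*, 2018(6):1754–1778, 2018.

[11] H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Inventiones Mathematicae*, 228:1–76, 2022.

[12] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47:124–133, 1988.

[13] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62:1707–1739, 2009.

[14] I. Z. Ruzsa. Sumsets and entropy. *Random Structures & Algorithms*, 34:1–10, 2009.

[15] A. Sah, J. Sahasrabudhe, and M. Sawhney. On the Spielman–Teng conjecture. *arXiv:2405.20308*, 2024.

[16] R. Song, L. Chen, and Y. Gu. Performance estimation of sparse signal recovery under Bernoulli random projection with oracle information.

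[17] T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combinatorics, Probability and Computing*, 19:603–639, 2010.

[18] T. Tao and V. Vu. On random ±1 matrices: singularity and determinant. *Random Structures & Algorithms*, 28:1–23, 2006.

[19] T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169:595–632, 2009.

[20] K. Tikhomirov. Singularity of random Bernoulli matrices. *Annals of Mathematics*, 191:593–634, 2020.
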